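\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remk}{Remark}[section]

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cO}{\mathcal{O}}

\title{\Large\bf A short convergence proof for the inexact Bregman proximal point
method and its accelerated version in unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
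The Unbalanced Optimal Transport (UOT) problem can be solved without entropic bias by an
inexact Bregman proximal point method. Chen, Wang, Liu and Cui proved convergence rates for
this method and for an accelerated version. We give a shorter proof of their theorems, with
the same bounds and no additional hypotheses. An entropic step multiplies its base point
entrywise by a positive matrix, and this multiplication distributes over the convex
combination that defines the accelerated method. The accelerated estimate is therefore a
weighted average of two instances of one elementary inequality, which also gives the estimate
for the basic method. The proof needs no estimate sequence, three points identity or joint
convexity, and the triangle scaling hypothesis is reduced to the condition that one exponent is
at most $1$.
\end{abstract}

\section{Introduction}

Unbalanced Optimal Transport (UOT) compares two positive measures whose masses may differ. In
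the discrete case, with Kullback--Leibler penalties on the marginals, it is the problem
\begin{equation}\label{eq:uot}
\min_{\bP\geqslant0}\ f(\bP):=\langle\mathbf{C},\bP\rangle
+\lambda_1\mathrm{KL}(\bP\mathbf{1}_m\mid\mathbf{a})
+\lambda_2\mathrm{KL}(\bP^{T}\mathbf{1}_n\mid\mathbf{b}),
\end{equation}
where $\mathbf{C}\in\mathbb{R}_+^{n\times m}$, the vectors $\mathbf{a},\mathbf{b}$ are
positive, and $\lambda_1,\lambda_2>0$.

The Scaling algorithm \cite{chizat} solves an entropic regularization of \eqref{eq:uot}, so its
limit is biased. For balanced transport, Xie et al.\ \cite{xie} and Yang and Toh \cite{yangtoh}
removed the bias by using the entropy as a proximal term. Chen, Wang, Liu and Cui \cite{cwlc}
carried this approach over to \eqref{eq:uot}. They proved an $\cO(1/N)$ rate for the resulting
algorithm IBPUOT \cite[Theorem 3.2]{cwlc}. For its accelerated version AIBPUOT they proved an
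$\cO(1/N^{\gamma})$ rate, where $\gamma$ is a triangle scaling exponent
\cite[Theorems 4.4 and 4.7]{cwlc}.

Their analysis of AIBPUOT follows G\"uler \cite{guler92}, Yan and He \cite{yanhe} and Yang and
Toh \cite{yangtoh}. It takes three lemmas on an estimate sequence and two on the parameters. A
shorter route is well known: one telescopes a potential function, as in Tseng \cite{tseng} and
Hanzely, Richt\'arik and Xiao \cite{hrx}; see also \cite{dst}. Both routes introduce an
auxiliary point, apply the three points identity to two different steps, and compare the
leftover Bregman distances. For the entropy, that comparison is the triangle scaling
inequality, which rests on the joint convexity of the divergence. The recent Bregman gradient
methods of Yamashita, Takahashi and Takeda \cite{ytt} and of Scieur \cite{scieur} avoid
triangle scaling, but they still compare the two steps, through a test enforced by
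backtracking.

For AIBPUOT no such comparison is needed. The step from
$\bY=(1-\theta)\bP+\theta\bZ$ is an entrywise multiplication by some matrix $\bR$, and
\begin{equation}\label{eq:split}
\bY\odot\bR=(1-\theta)\,\bP\odot\bR+\theta\,\bZ\odot\bR .
\end{equation}
The stopping criterion provides an affine minorant of $f$. We apply it to \eqref{eq:split} and
bound the two terms separately. This gives the following.
\begin{itemize}
\item A single lemma, proved from $r^{\alpha}-1\leqslant\alpha r\log r$, yields all three
theorems of \cite{cwlc}. They are Theorems \ref{thm:basic}, \ref{thm:acc} and \ref{thm:rate}
below.
\item The triangle scaling hypothesis is replaced by a scalar consequence of it: the exponent
$\alpha_k$ in the momentum update is at most $1$.
\end{itemize}
Our contribution is the use of \eqref{eq:split}, which we have not seen in earlier analyses.
The potential functions and their telescoping are standard \cite{guler91,chenteboulle,tseng},
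and the parameter bounds \eqref{eq:rho} are those of \cite{guler92,yangtoh,cwlc}. Everything
that we use is proved here.

Section \ref{sec:2} contains the notation and the lemma. Section \ref{sec:3} treats IBPUOT and
Section \ref{sec:4} treats AIBPUOT.

\section{Notation and preliminaries}\label{sec:2}

Inequalities, quotients, logarithms and real powers of matrices are taken entrywise, and
$\odot$ is the entrywise product. Superscripts on $\bP,\bY,\bZ$ count iterations. The Bregman
distance of the entropy is
\[
D(\bP,\bW)=\sum_{i,j}\Big(P_{ij}\log\frac{P_{ij}}{W_{ij}}-P_{ij}+W_{ij}\Big)\geqslant0
\qquad(\bP\geqslant0,\ \bW>0),
\]
with $0\log0=0$. The function $f$ is continuous and coercive on $\{\bP\geqslant0\}$. We fix any
minimizer $\bP^*$ and write $e_k=f(\bP^k)-f(\bP^*)$.

Both algorithms accept an iterate by the following criterion, taken from
\cite{kiwiel,teboulle}.

\begin{defn}[inexact step]
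Let $\beta_k>0$ and $\nu_k\geqslant0$. A matrix $\bP^{k+1}>0$ is an \emph{inexact step} from
$\bY^k>0$ if
\[
0\in\partial_{\nu_k}f(\bP^{k+1})+\beta_k(\log\bP^{k+1}-\log\bY^k).
\]
Here $\mathbf{G}\in\partial_\nu f(\bX)$ means that
$f(\bP)\geqslant f(\bX)+\langle\mathbf{G},\bP-\bX\rangle-\nu$ for all $\bP\geqslant0$.
\end{defn}

To such a step we attach a ratio and an affine function,
\[
\bR_k=\frac{\bP^{k+1}}{\bY^k},\qquad
\ell_k(\bP)=f(\bP^{k+1})-\nu_k-\beta_k\langle\log\bR_k,\bP-\bP^{k+1}\rangle .
\]
Directly from the definitions,
\begin{equation}\label{eq:minorant}
\ell_k(\bP)\leqslant f(\bP)\ \text{ for all }\bP\geqslant0,
\qquad \ell_k(\bY^k\odot\bR_k)=f(\bP^{k+1})-\nu_k .
\end{equation}

The next lemma describes what multiplication by $\bR_k$ does to an \emph{arbitrary} positive
matrix. For $\alpha=1$ it is the classical inequality for a Bregman step on an affine function
\cite{chenteboulle}.

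\begin{lem}[multiplicative descent]\label{lem:key}
Let $\beta>0$ and $\bR>0$, and let $\ell$ be an affine function with gradient $-\beta\log\bR$.
For all $\bW>0$, $\bP\geqslant0$ and $0<\alpha\leqslant1$,
\begin{equation}\label{eq:key}
\ell(\bW\odot\bR)\leqslant\ell(\bP)
+\frac{\beta}{\alpha}\big(D(\bP,\bW)-D(\bP,\bW\odot\bR^{\alpha})\big).
\end{equation}
In particular, taking $\bP=\bW$,
\begin{equation}\label{eq:mono}
\ell(\bW\odot\bR)\leqslant\ell(\bW).
\end{equation}
\end{lem}

\begin{proof}
Subtract the left side of \eqref{eq:key} from the right side. The result is a sum over the
entries. A position where $\bP,\bW,\bR$ have the values $x,w,r$ contributes
\[
\beta(wr-x)\log r+\frac{\beta}{\alpha}\big(\alpha x\log r+w-wr^{\alpha}\big)
=\beta w\Big(r\log r-\frac{r^{\alpha}-1}{\alpha}\Big).
\]
This is nonnegative, since $r\log r$ is convex, $(r^{\alpha}-1)/\alpha$ is concave, and both
have the tangent $r-1$ at $r=1$.
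\end{proof}

\section{The inexact Bregman proximal point algorithm}\label{sec:3}

\subsection{IBPUOT}

IBPUOT starts from $\bP^0>0$ and lets $\bP^{k+1}$ be an inexact step from $\bY^k=\bP^k$. In
\cite{cwlc} the starting point is $\mathbf{1}_n\mathbf{1}_m^T$, and Scaling iterations are run
until the criterion holds. Neither choice matters for the analysis.

\subsection{Convergence analysis of IBPUOT}

Put $T_k=\sum_{i=0}^{k-1}\beta_i^{-1}$, with $T_0=0$, and $\eta_k=f(\bP^{k+1})-f(\bP^k)$.

\begin{thm}[{\cite[Theorem 3.2]{cwlc}}]\label{thm:basic}
The iterates of IBPUOT satisfy $\eta_k\leqslant\nu_k$ for all $k$, and for all $N\geqslant1$,
\begin{equation}\label{eq:basic}
f(\bP^N)-f(\bP^*)\leqslant\frac1{T_N}\Big(D(\bP^*,\bP^0)
+\sum_{k=0}^{N-1}\beta_k^{-1}\nu_k+\sum_{k=0}^{N-1}T_k\eta_k\Big).
\end{equation}
If $\sup_k\beta_k<\infty$ and $\sum_k\nu_k<\infty$, then $f(\bP^N)\to f(\bP^*)$.
\end{thm}

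\begin{proof}
Let $d_k=D(\bP^*,\bP^k)$. Apply Lemma \ref{lem:key} to $\ell_k$ with $\bW=\bP^k$, $\bP=\bP^*$
and $\alpha=1$. By \eqref{eq:minorant}, its two inequalities give
$e_{k+1}\leqslant\beta_k(d_k-d_{k+1})+\nu_k$ and $\eta_k\leqslant\nu_k$. Hence
\[
T_{k+1}e_{k+1}-T_ke_k=\beta_k^{-1}e_{k+1}+T_k\eta_k
\leqslant d_k-d_{k+1}+\beta_k^{-1}\nu_k+T_k\eta_k ,
\]
and summing over $k<N$ proves \eqref{eq:basic}. Inserting $\eta_k\leqslant\nu_k$, we get
\[
0\leqslant e_N\leqslant\frac{d_0}{T_N}+\sum_{k=0}^{N-1}\frac{T_{k+1}}{T_N}\,\nu_k .
\]
If $\sup_k\beta_k<\infty$, then $T_N\to\infty$. The $k$-th summand then tends to $0$ and is at
most $\nu_k$. When $\sum_k\nu_k<\infty$, dominated convergence gives $e_N\to0$.
\end{proof}

For $\beta_k\equiv\beta$ we have $T_N=N/\beta$. The rate is then $\cO(1/N)$ whenever the two
sums in \eqref{eq:basic} are bounded above.

\section{The accelerated version of IBPUOT}\label{sec:4}

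\subsection{AIBPUOT}

Fix $\sigma,\tau>0$ and $\gamma\geqslant1$. Starting from $\rho_0=1$, let $\theta_k$ be the
unique root in $(0,1)$ of $\tau\beta_k\theta^{\gamma}=\sigma\rho_k(1-\theta)$, and put
$\rho_{k+1}=(1-\theta_k)\rho_k$ and $\alpha_k=\tau^{-1}\theta_k^{1-\gamma}$. Thus
\begin{equation}\label{eq:param}
\frac{\theta_k\beta_k}{\alpha_k}=\tau\beta_k\theta_k^{\gamma}=\sigma\rho_{k+1}.
\end{equation}
AIBPUOT starts from $\bZ^0=\bP^0>0$ and repeats three operations:
\begin{enumerate}
\item Set $\bY^k=(1-\theta_k)\bP^k+\theta_k\bZ^k$.
\item Take an inexact step $\bP^{k+1}=\bY^k\odot\bR_k$ from $\bY^k$.
\item Set $\bZ^{k+1}=\bZ^k\odot\bR_k^{\alpha_k}$.
\end{enumerate}
The last formula is the one by which \cite{cwlc} computes $\bZ^{k+1}$; see Remark
\ref{rem:z}.

\subsection{Convergence analysis of AIBPUOT}

The hypothesis in \cite{cwlc} is the triangle scaling property
\begin{equation}\label{eq:tsp}
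D\big((1-\theta)\bX+\theta\bU,\,(1-\theta)\bX+\theta\bV\big)
\leqslant\tau\theta^{\gamma}D(\bU,\bV)\qquad\text{for all }\bX,\bU,\bV>0,
\end{equation}
required at least at the values $\theta=\theta_k$. As $\bX\to0$, the left side tends to
$\theta D(\bU,\bV)$. Taking $\bU\neq\bV$, we find $\theta_k\leqslant\tau\theta_k^{\gamma}$, that
is, $\alpha_k\leqslant1$. We assume only this consequence.

\begin{thm}[{\cite[Theorem 4.4]{cwlc}}]\label{thm:acc}
If $\alpha_k\leqslant1$ for all $k<N$, the iterates of AIBPUOT satisfy
\begin{equation}\label{eq:acc}
f(\bP^N)-f(\bP^*)\leqslant
\rho_N\big(f(\bP^0)-f(\bP^*)+\sigma D(\bP^*,\bP^0)\big)+\delta_N .
\end{equation}
Here $\delta_N=\rho_N\sum_{k=0}^{N-1}\nu_k/\rho_{k+1}$; equivalently, $\delta_0=0$ and
$\delta_{k+1}=(1-\theta_k)\delta_k+\nu_k$.
\end{thm}

\begin{proof}
Let $d_k=D(\bP^*,\bZ^k)$. We apply the affine function $\ell_k$ to the splitting
\eqref{eq:split}, and bound the first term by \eqref{eq:mono} and the second by \eqref{eq:key}.
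With \eqref{eq:minorant}, this gives
\begin{equation}\label{eq:onestep}
\begin{aligned}
f(\bP^{k+1})-\nu_k
&=(1-\theta_k)\,\ell_k(\bP^k\odot\bR_k)+\theta_k\,\ell_k(\bZ^k\odot\bR_k)\\
&\leqslant(1-\theta_k)f(\bP^k)+\theta_kf(\bP^*)
+\frac{\theta_k\beta_k}{\alpha_k}(d_k-d_{k+1}).
\end{aligned}
\end{equation}
Subtract $f(\bP^*)$ and divide by $\rho_{k+1}$. By \eqref{eq:param},
\[
\frac{e_{k+1}}{\rho_{k+1}}+\sigma d_{k+1}
\leqslant\frac{e_k}{\rho_k}+\sigma d_k+\frac{\nu_k}{\rho_{k+1}} .
\]
Summing over $k<N$ and dropping $d_N\geqslant0$ proves \eqref{eq:acc}.
\end{proof}

It remains to read off the rate. Put $S_N=\sum_{k=0}^{N-1}\beta_k^{-1/\gamma}$.

\begin{thm}[{\cite[Theorem 4.7]{cwlc}}]\label{thm:rate}
Suppose that $\alpha_k\leqslant1$ for all $k$, that $\{\beta_k\}$ is non-increasing, and that
$\nu_k=\cO(\beta_k(k+1)^{-p})$ with $p>1$ and $p\neq\gamma+1$. Then the iterates of AIBPUOT
satisfy
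\[
f(\bP^N)-f(\bP^*)\leqslant\cO(S_N^{-\gamma})+\cO(N^{1-p}).
\]
For constant $\beta_k$ and $p>\gamma+1$, the right side is $\cO(N^{-\gamma})$.
\end{thm}

\begin{proof}
Let $s_k=\rho_k^{-1/\gamma}$ and $c=(\sigma/\tau)^{1/\gamma}$. Then
$s_k=(1-\theta_k)^{1/\gamma}s_{k+1}$, and $\theta_ks_{k+1}=c\beta_k^{-1/\gamma}$ by
\eqref{eq:param}. Since $1-\theta\leqslant(1-\theta)^{1/\gamma}\leqslant1-\theta/\gamma$ on
$[0,1]$, the increment $s_{k+1}-s_k$ lies between $\gamma^{-1}c\beta_k^{-1/\gamma}$ and
$c\beta_k^{-1/\gamma}$. Hence
\begin{equation}\label{eq:rho}
1+\gamma^{-1}cS_N\leqslant\rho_N^{-1/\gamma}\leqslant1+cS_N .
\end{equation}
Because $\{\beta_k\}$ is non-increasing,
$N\beta_0^{-1/\gamma}\leqslant S_N\leqslant N\beta_{N-1}^{-1/\gamma}$. The two sides of
\eqref{eq:rho} therefore give
\[
\rho_N=\cO(S_N^{-\gamma})=\cO(N^{-\gamma}),\qquad
\frac{\beta_k}{\rho_{k+1}}\leqslant\big(\beta_0^{1/\gamma}+c(k+1)\big)^{\gamma}.
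\]
So $\nu_k/\rho_{k+1}=\cO((k+1)^{\gamma-p})$, and \eqref{eq:acc} becomes
$e_N=\cO\big(\rho_N\sum_{k=1}^{N}k^{\gamma-p}\big)$. If $p>\gamma+1$, the sum is bounded and
$e_N=\cO(S_N^{-\gamma})$. If $p<\gamma+1$, the sum is $\cO(N^{\gamma+1-p})$ and
$e_N=\cO(N^{1-p})$.
\end{proof}

The proofs are now complete. The remarks below relate them to \cite{cwlc}.

\begin{remk}[the update of $\bZ^k$]\label{rem:z}
In \cite{cwlc}, $\bZ^k$ is first introduced as the minimizer of $\phi_k$, where
$\phi_0=f(\bP^0)+\sigma D(\cdot,\bP^0)$ and $\phi_{k+1}=(1-\theta_k)\phi_k+\theta_k\ell_k$. This
is the same matrix as ours, because $\phi_k$ is convex and
$\nabla\phi_k(\bP)=\sigma\rho_k\log(\bP/\bZ^k)$. The formula is clear for $k=0$, and by
\eqref{eq:param} the induction step is
\[
\nabla\phi_{k+1}(\bP)=\sigma\rho_{k+1}\log(\bP/\bZ^k)-\theta_k\beta_k\log\bR_k
=\sigma\rho_{k+1}\log(\bP/\bZ^{k+1}).
\]
\end{remk}

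\begin{remk}[the range of the hypothesis]
For $\gamma=1$, the condition $\alpha_k\leqslant1$ says that $\tau\geqslant1$. For $\gamma>1$ it
says that $\theta_k\geqslant\tau^{-1/(\gamma-1)}$, which is the range considered after
\cite[Theorem 4.7]{cwlc}. If $\beta_k$ is constant, then $\theta_k\to0$ by \eqref{eq:param} and
\eqref{eq:rho}. For $\gamma>1$ the condition, and with it \eqref{eq:tsp}, then holds for only
finitely many steps, and Theorem \ref{thm:acc} covers those steps. Thus, for the entropy and
constant $\beta_k$, neither \cite{cwlc} nor this paper proves an asymptotic rate better than
$\cO(1/N)$.
\end{remk}

\begin{remk}[other kernels]
The splitting \eqref{eq:split} is particular to the entropy, which is the kernel of both
algorithms. For comparison, here is the usual argument \cite{tseng,hrx} that it replaces. Let
$h$ be a Legendre kernel whose distance $D_h$ satisfies \eqref{eq:tsp}. Use $\nabla h$ in place
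of $\log$ in the inexact step, in $\ell_k$, and in the update
$\log\bZ^{k+1}=\log\bZ^k+\alpha_k(\log\bP^{k+1}-\log\bY^k)$. Suppose that the iterates are
interior and that $h(\bP^*)<\infty$. With the auxiliary point
$\bV=(1-\theta_k)\bP^k+\theta_k\bZ^{k+1}$,
\begin{align*}
\ell_k(\bP^{k+1})&\leqslant\ell_k(\bV)+\beta_kD_h(\bV,\bY^k)\\
&\leqslant(1-\theta_k)\ell_k(\bP^k)+\theta_k\ell_k(\bZ^{k+1})
+\frac{\theta_k\beta_k}{\alpha_k}D_h(\bZ^{k+1},\bZ^k)\\
&=(1-\theta_k)\ell_k(\bP^k)+\theta_k\ell_k(\bP^*)
+\frac{\theta_k\beta_k}{\alpha_k}\big(D_h(\bP^*,\bZ^k)-D_h(\bP^*,\bZ^{k+1})\big).
\end{align*}
The second line uses \eqref{eq:tsp}. The first and third use the three points identity
$D_h(x,z)-D_h(x,y)-D_h(y,z)=\langle\nabla h(y)-\nabla h(z),x-y\rangle$. This recovers the bound
in \eqref{eq:onestep}, and the rest of the proofs of Theorems \ref{thm:acc} and \ref{thm:rate}
does not depend on the kernel.
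\end{remk}

\section{Conclusion}

We have derived the convergence theorems for IBPUOT and AIBPUOT from one inequality about
entrywise multiplication. The basic method applies it to $\bP^k$. The accelerated method applies
it to $\bP^k$ and to $\bZ^k$ with the same multiplier, and averages the results. All that is
needed of triangle scaling is $\alpha_k\leqslant1$, which makes $r\mapsto r^{\alpha_k}$ concave.

\end{document}
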